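\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,bm,natbib}
\usepackage[margin=3.2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Inf}{\bm{\mathcal I}}
\newcommand{\gam}{\bm{\gamma}}
\newcommand{\hgam}{\hat{\bm{\gamma}}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the asymptotic exactness of the sign-flipping score test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-flipping of score contributions gives an asymptotically exact test, even when the contributions are skewed and nuisance parameters are estimated. Existing proofs combine a central limit theorem with a continuity argument for the rejection region and an analysis of the estimated scores. We give a self-contained proof of about one page, which invokes no limit theorem. The test would be exact for any data if its signs were replaced by Gaussian multipliers, and one scalar Taylor expansion shows that this replacement is harmless. Nuisance estimation is handled by a single identity, valid for the observed and the flipped statistics alike. The argument extends to multi-dimensional parameters.
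\end{abstract}

\section{Introduction}

We revisit the main result of \citet{hemerik2020}, on testing a coefficient in a generalized linear model. Their test multiplies the individual score contributions by random signs and ranks the observed score among $w-1$ flipped versions. They showed that under the null hypothesis the rejection probability tends to $\lfloor\alpha w\rfloor/w$. The result has two forms: their Theorem~1 for known nuisance parameters, and their Theorem~5 for effective scores with estimated nuisance parameters. (We follow the numbering of the arXiv version. In the journal the latter is Theorem~2.)

The original proof has three components. The multivariate Lindeberg--Feller theorem gives the joint limit of the $w$ statistics. A lemma on the boundary of the rejection region, together with the continuous mapping theorem, gives the level. Finally, nuisance estimation is shown to be negligible, for one reason in the observed statistic and for another in the flipped ones. \citet{desantis2022} gave an alternative proof for generalized linear models, which also covers misspecified variances. That proof and the extensions in \citet{desantis2024} and \citet{andreella2026} likewise rest on a multivariate central limit theorem.

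Another route is to regard the test as a score bootstrap \citep{kline2012}. One then approximates the conditional law of a flipped statistic and the law of the observed one, and passes to finitely many replicates as in \citet{hall1986}, \citet{bucher2019} or \citet{paul2026}. This takes two normal approximations and a transfer result.

Our starting point is that the test uses a $w\times n$ matrix of multipliers, whose first row consists of ones. If all entries of this matrix were independent standard normals, the $w$ statistics would be i.i.d.\ normal given the data, and the test would be exact. So we leave the data alone and replace the columns of the matrix, one at a time. A column of signs has the wrong mean, but it multiplies a centred score, so the first-order error vanishes. Its uncentred second moments are those of a Gaussian column, so the second-order error vanishes too. The level is then found by counting orderings. Besides independence, the proof uses only Taylor's formula, elementary moment bounds and monotone or dominated convergence.

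The tools are classical, and our contribution is to arrange them into a short complete proof. Replacing terms one at a time is the method of \citet{lindeberg1922}; see \citet{chin2022} for a brief account. Its closest uses that we know of are by \citet{deng2020}, who compare sums with their wild bootstrap versions and note the matching moments, and by \citet{duan2021}, who replace one factor in a sum of products. Our passage from smooth functions to events is a special case of the portmanteau argument. The cancellation that removes the nuisance estimate is due to \citet{neyman1959}, and \citet{hemerik2020} apply it to half-samples when studying power.

Section~\ref{known} treats known nuisance parameters and Section~\ref{estimated} estimated ones. Section~\ref{multi} covers parameters of several dimensions. The proofs are collected in the appendices.

\section{Known nuisance parameters}\label{known}

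Let $\nu_1,\nu_2,\dots$ be random variables, typically score contributions, and let $H_0$ be a hypothesis under which they have mean $0$. Unless stated otherwise, probabilities are computed under $H_0$ and limits are for $n\to\infty$.

\begin{assumption}\label{as:lind}
The $\nu_i$ are independent with finite variances, $s_n^2=n^{-1}\sum_{i=1}^n\E\nu_i^2$ tends to some $s^2\in(0,\infty)$, and for each $\epsilon>0$,
\[
n^{-1}\sum_{i=1}^n\E\big(\nu_i^2\,\ind_{\{|\nu_i|>\epsilon\sqrt n\}}\big)\to0.
\]
\end{assumption}

This is the assumption of \citet{hemerik2020}, with the absolute value restored as in \citet{desantis2022}. Its omission is evidently a misprint. Indeed, let $\nu_i=-2^i$ with probability $1/(4^i+1)$ and $\nu_i=2^{-i}$ otherwise. These variables have mean $0$ and variance $1$ and are bounded above. Yet $\sum_i\E|\nu_i|<\infty$, so $n^{-1/2}\sum_{i=1}^n\nu_i$ tends to $0$.

Fix $\alpha\in[0,1)$ and an integer $w\ge2$. Put $g_{1i}=1$ for all $i$. For $2\le j\le w$ let the $g_{ji}$ be uniform on $\{-1,1\}$, independent of each other and of the data. Given statistics $\bm T^n=(T_1^n,\dots,T_w^n)$ with sorted values $T^n_{(1)}\le\dots\le T^n_{(w)}$, the test rejects when
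\begin{equation}\label{test}
T_1^n>T^n_{(\lceil(1-\alpha)w\rceil)}.
\end{equation}
We allow an $\op(1)$ term in the statistics, since this costs nothing and is needed in Section~\ref{estimated}.

\begin{theorem}\label{thm:basic}
Let Assumption~\ref{as:lind} hold and let
\[
T_j^n=n^{-1/2}\sum_{i=1}^n g_{ji}\nu_i+\op(1),\qquad 1\le j\le w.
\]
Then the probability of \eqref{test} tends to $\lfloor\alpha w\rfloor/w$, and $\bm T^n$ converges in distribution to $N(\bm0,s^2\bm I_w)$.
\end{theorem}

The proof shows that each strict ordering of the $w$ statistics has limiting probability $1/w!$. This also gives the level of the two-sided test.

\section{Estimated nuisance parameters}\label{estimated}

Let the observations $(\bm X_i,Y_i)$ be i.i.d., from a model with parameters $\beta\in\R$ and $\gam\in\R^{k-1}$. The hypothesis is $H_0:\beta=\beta_0$, and $\gam_0$ is the true nuisance parameter. Write $\bm\ell_{\gam,i}\in\R^k$ for the $i$-th score with respect to $(\beta,\gam)$, evaluated at $(\beta_0,\gam)$. Thus $\bm\ell_{\gam_0,i}$ has mean $\bm0$, and its covariance is the Fisher information $\Inf$. Define
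\[
\Inf=\begin{pmatrix}\mathcal I_{11}&\Inf_{12}^\top\\ \Inf_{12}&\Inf_{22}\end{pmatrix},\qquad
\bm J=\begin{pmatrix}\Inf_{12}^\top\\ \Inf_{22}\end{pmatrix},\qquad
\bm B=\big(1,\ -\Inf_{12}^\top\Inf_{22}^{-1}\big),
\]
and note that $\bm B\bm J=\bm0$. As in \citet{hemerik2020}, $\Inf_{22}$ is invertible, the effective information $\bm B\Inf\bm B^\top$ is positive, $\hgam$ is a $\sqrt n$-consistent estimator of $\gam_0$, and $\hat{\bm B}$ is formed from a consistent estimator of $\Inf$. The effective score contributions are $\hat{\bm B}\bm\ell_{\hgam,i}$.

\subsection{Asymptotically exact test}

Consider the remainders
\[
\bm\rho_i(\gam)=\bm\ell_{\gam,i}-\bm\ell_{\gam_0,i}+\bm J(\gam-\gam_0).
\]
The regularity condition of \citet{hemerik2020}, taken from \citet{marohn2002}, is the usual expansion of the score,
\begin{equation}\label{expansion}
n^{-1/2}\sum_{i=1}^n\bm\rho_i(\hgam)=\op(1).
\end{equation}
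Their proof also applies this expansion to the observations that receive a given sign. We make that use explicit.

\begin{assumption}\label{as:exp}
For $1\le j\le w$, we have $n^{-1/2}\sum_{i:\,g_{ji}=1}\bm\rho_i(\hgam)=\op(1)$.
\end{assumption}

For $j=1$ this is \eqref{expansion}. For $j\ge2$ it is the half-sample expansion in the original proof, since the fraction of plus signs tends to $1/2$. We do not need the expansion under local alternatives, nor continuity of the information.

\begin{theorem}\label{thm:eff}
Let Assumption~\ref{as:exp} hold and let $T_j^n=n^{-1/2}\sum_{i=1}^n g_{ji}\hat{\bm B}\bm\ell_{\hgam,i}$. Then the conclusions of Theorem~\ref{thm:basic} hold, with $s^2=\bm B\Inf\bm B^\top$.
\end{theorem}

\subsection{The regularity condition}

In \citet{hemerik2020} the estimator is an arbitrary $\sqrt n$-consistent one, and \eqref{expansion} is presented as a consequence of smoothness of the model. Read in this way, \eqref{expansion} already implies Assumption~\ref{as:exp}. If it is read as a statement about a single estimator, their theorem is false. So no generality has been lost in Theorem~\ref{thm:eff}.

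\begin{proposition}\label{prop:reg}
(a) If \eqref{expansion} holds for every $\sqrt n$-consistent estimator, then so does Assumption~\ref{as:exp}.

(b) There are a model with continuous Fisher information and a $\sqrt n$-consistent estimator such that \eqref{expansion} holds, also under local alternatives, but the test is not asymptotically exact.
\end{proposition}

This proposition only clarifies the hypothesis. The proof of Theorem~\ref{thm:eff} does not use it.

\section{Multi-dimensional parameters}\label{multi}

Now let the parameter of interest have fixed dimension $d$, so that $\bm B=(\bm I_d,\,-\Inf_{12}^\top\Inf_{22}^{-1})$. Put $\bm\Sigma=\bm B\Inf\bm B^\top$ and $\bm S_j=n^{-1/2}\sum_{i=1}^n g_{ji}\hat{\bm B}\bm\ell_{\hgam,i}$. If the nuisance parameter is known, use the basic scores instead, let $\bm\Sigma$ be their covariance and drop Assumption~\ref{as:exp}. The next result corresponds to Theorems~8 and~9 of \citet{hemerik2020}.

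\begin{theorem}\label{thm:multi}
Let Assumption~\ref{as:exp} hold and let $T_j^n=\bm S_j^\top\hat{\bm V}\bm S_j$, where $\hat{\bm V}\to\bm V$ in probability. If the form $q(\bm x)=\bm x^\top\bm V\bm x$ is not identically zero on the range of $\bm\Sigma$, then the probability of \eqref{test} tends to $\lfloor\alpha w\rfloor/w$.
\end{theorem}

The condition on $q$ excludes degenerate choices, such as an antisymmetric $\hat{\bm V}=\bm V$, for which all the statistics vanish.

\section*{Discussion}

The signs enter the proof of Theorems~\ref{thm:basic} and~\ref{thm:eff} through the matrix of uncentred second moments of one column, which is the identity whether or not the first entry is random. The nuisance estimate enters through $\bm B\bm J=\bm0$, whatever the proportion of plus signs. For these reasons the observed statistic needs no separate treatment.

For a reader who takes the multivariate central limit theorem and the continuous mapping theorem as given, the original proof of Theorem~\ref{thm:basic} is brief as well. The gain here is that no longer an argument proves the result outright, with those theorems removed. Some work of this kind is unavoidable, because the statement about $T_1^n$ alone is Lindeberg's theorem.

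We have kept $w$ fixed, as in the original theorems, and our constants depend on it. For $w$ growing with $n$, the conditional approach of \citet{paul2026} is better suited. We have not considered power.

\appendix

\section{A comparison lemma}

Let $\bm c_i=(g_{1i},\dots,g_{wi})^\top$ be the $i$-th column of signs. The columns are independent, and
\begin{equation}\label{iso}
\E\,\bm c_i\bm c_i^\top=\bm I_w,
\end{equation}
since $g_{ji}^2=1$ and a product of two different entries is a fair sign. Let $\bm Z,\bm Z_1,\bm Z_2,\dots$ be i.i.d.\ $N(\bm0,\bm I_w)$, independent of everything else. Call a function \emph{smooth} if it is bounded and has bounded continuous derivatives up to order three.

\begin{lemma}\label{lem}
Let $a_1,\dots,a_n$ be independent with mean $0$, and independent of the signs. Put $\hat s=(\sum_i a_i^2)^{1/2}$ and $L=\sum_i\E\min(a_i^2,|a_i|^3)$. For every smooth $f:\R^w\to\R$ there is a constant $C$, depending only on $f$ and $w$, such that
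\[
\Big|\E f\Big(\sum_i a_i\bm c_i\Big)-\E f(\hat s\bm Z)\Big|\le CL.
\]
\end{lemma}

\begin{proof}
Let $\bm R_i=\sum_{l<i}a_l\bm c_l+\sum_{l>i}a_l\bm Z_l$ and, for $u\in\R$,
\[
\psi_i(u)=\E f(\bm R_i+u\bm c_i)-\E f(\bm R_i+u\bm Z_i).
\]
Note that $a_i$, $\bm c_i$, $\bm Z_i$ and $\bm R_i$ are independent. Telescoping gives
\[
\sum_i\E\psi_i(a_i)=\E f\Big(\sum_i a_i\bm c_i\Big)-\E f\Big(\sum_i a_i\bm Z_i\Big),
\]
and given the $a_i$, the last sum is distributed as $\hat s\bm Z$.

We have $\psi_i(0)=0$, and by \eqref{iso},
\[
\psi_i''(0)=\operatorname{tr}\big\{\E\nabla^2f(\bm R_i)\,(\E\,\bm c_i\bm c_i^\top-\bm I_w)\big\}=0.
\]
Also $|\psi_i''|$ and $|\psi_i'''|$ are at most some $C=C(f,w)$. Hence Taylor's formula gives $|\psi_i(u)-\psi_i'(0)u|\le C\min(u^2,|u|^3)$. Put $u=a_i$, take expectations using $\E a_i=0$, and sum over $i$.
\end{proof}

\section{Proofs of the results}

\noindent\textbf{Proof of Theorem~\ref{thm:basic}.}
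Take $a_i=\nu_i/\sqrt n$ in Lemma~\ref{lem}. Since $\min(a^2,|a|^3)\le\epsilon a^2+a^2\ind_{\{|a|>\epsilon\}}$ for every $\epsilon>0$, Assumption~\ref{as:lind} gives $L\to0$. The sum $\sum_i a_i^2\ind_{\{|a_i|>1\}}$ has mean at most $L$, and $\sum_i a_i^2\ind_{\{|a_i|\le1\}}$ has variance at most $L$. Hence $\E|\hat s^2-s_n^2|\le2L+L^{1/2}$, so $\hat s\to s$ in probability. Smooth functions are bounded and Lipschitz, so $\op(1)$ terms do not affect their limiting means. Thus
\begin{equation}\label{smooth}
\E f(\bm T^n)\to\E f(s\bm Z)\qquad\text{for every smooth }f.
\end{equation}

Let $O$ be a set defined by finitely many strict affine inequalities $\lambda_r(\bm t)>0$. Fix a smooth nondecreasing $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The smooth functions $\prod_r h(m\lambda_r(\bm t))$ increase to $\ind_O$ as $m\to\infty$, so by \eqref{smooth},
\[
\liminf_n\Prob(\bm T^n\in O)\ge\Prob(s\bm Z\in O).
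\]
Now take finitely many disjoint sets of this kind, for which the right-hand sides add up to $1$. The probabilities on the left add up to at most $1$. So each of them converges to its lower bound, and $\bm T^n$ lies outside all the sets with probability tending to $0$.

Applied to the $w!$ strict orderings of the coordinates, this shows that each has limiting probability $1/w!$. Hence ties are negligible and the rank of $T_1^n$ is asymptotically uniform. The test rejects for $w-\lceil(1-\alpha)w\rceil=\lfloor\alpha w\rfloor$ of the $w$ ranks, which is the first claim. Applied to the $2^w$ open orthants with vertex $\bm t$, it shows that the distribution function of $\bm T^n$ at $\bm t$ converges to that of $s\bm Z$, which is the second. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:eff}.}
Fix $1\le j\le w$ and let $\bar g_j=n^{-1}\sum_i g_{ji}$. Since $g_{ji}=2\cdot\ind_{\{g_{ji}=1\}}-\ind_{\{g_{1i}=1\}}$, Assumption~\ref{as:exp} gives $n^{-1/2}\sum_i g_{ji}\bm\rho_i(\hgam)=\op(1)$. By the definition of $\bm\rho_i$,
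\[
T_j^n=\hat{\bm B}\Big\{n^{-1/2}\sum_i g_{ji}\bm\ell_{\gam_0,i}-\bar g_j\,\bm J\sqrt n(\hgam-\gam_0)+\op(1)\Big\}.
\]
The expression in braces is $\Op(1)$, because its first term has mean squared norm $\operatorname{tr}\Inf$ and $|\bar g_j|\le1$. So we may replace $\hat{\bm B}$ by $\bm B$, and $\bm B\bm J=\bm0$ leaves
\[
T_j^n=n^{-1/2}\sum_i g_{ji}\bm B\bm\ell_{\gam_0,i}+\op(1).
\]
The variables $\nu_i=\bm B\bm\ell_{\gam_0,i}$ are i.i.d.\ with mean $0$ and finite positive variance. They satisfy Assumption~\ref{as:lind} by dominated convergence, so Theorem~\ref{thm:basic} applies. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:reg}.}
(a) Fix $j\ge2$, let $A=\{i:g_{ji}=1\}$ and let $\hgam_A$ be the estimator computed from the observations in $A$. Given the signs these form an i.i.d.\ sample, and $|A|/n\to1/2$ in probability. So $\hgam-\hgam_A=\Op(n^{-1/2})$. If the claim fails, there are $\epsilon>0$ and $M<\infty$ such that, for infinitely many $n$, the event
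\[
|A|\ge n/3,\qquad \|\hgam-\hgam_A\|\le M|A|^{-1/2},\qquad \Big\|\sum_{i\in A}\bm\rho_i(\hgam)\Big\|>\epsilon|A|^{1/2}
\]
has probability at least $\epsilon$. By Fubini's theorem we can fix $A$ and the observations outside $A$ so that this remains true. Then $\hgam$ is a function of the $m=|A|$ other observations.

Define an estimator for sample size $m$ to be this function where it is within $Mm^{-1/2}$ of $\hgam_A$, and $\hgam_A$ elsewhere. Since $m\ge n/3$, we can do so for infinitely many distinct $m$. Keep the original estimator at all other sample sizes. The resulting sequence is $\sqrt n$-consistent and violates \eqref{expansion}, a contradiction.

(b) Let the covariates $U$ and $\bm W$ be independent and uniform on $(0,1)$ and $\{-1,1\}^2$. Let $Y=\pm1$ with probabilities $e^{\pm\eta}/(2\cosh\eta)$, where
\[
\eta=\beta\,\kappa(\gam,U)+\gam^\top\bm W,\qquad
\kappa(\gam,u)=\begin{cases}1+\|\gam\|^{-1}&\text{if }u\in\{\gamma_1,\gamma_2\},\\ 1&\text{otherwise.}\end{cases}
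\]
For each fixed $\gam$ we have $\kappa=1$ almost surely, so the information is that of ordinary logistic regression. Take $\beta_0=0$ and $\gam_0=\bm0$, and estimate the information by its true value $\bm I_3$. Then $\hat{\bm B}=(1,0,0)$ and
\[
\bm\ell_{\gam,i}=\big(\kappa(\gam,U_i),\bm W_i^\top\big)^\top\big(Y_i-\tanh(\gam^\top\bm W_i)\big).
\]
Let $U_p$ and $U_r$ be the smallest $U_i$ with $Y_i=1$ and with $Y_i=-1$, which exist with probability tending to $1$. Put $\hgam=(U_p,U_r)^\top$. Then $\|\hgam\|=\Op(1/n)$, also under local alternatives.

Evaluating at $\hgam$ instead of $\gam_0$ changes each score by $O(\|\hgam\|)$, except that the first coordinates of scores $p$ and $r$ change by $\|\hgam\|^{-1}+O(1)$ and $-\|\hgam\|^{-1}+O(1)$. The large terms cancel, so $\sum_i\bm\rho_i(\hgam)=\Op(1)$ and \eqref{expansion} holds. However,
\[
T_j^n=\frac{g_{jp}-g_{jr}}{\sqrt n\,\|\hgam\|}+\Op(1),
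\]
with a denominator tending to $0$. So $T_1^n=\Op(1)$, while $T_j^n$ diverges to $+\infty$ when $g_{jp}=1$ and $g_{jr}=-1$. These events have probability $1/4$ and are independent over $j\ge2$. For $w=20$ and $\alpha=0.05$, rejection requires $T_1^n$ to be the largest statistic. The limit superior of the rejection probability is therefore at most $(3/4)^{19}<0.005$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:multi}.}
The proof of Theorem~\ref{thm:eff} shows that the $d\times w$ matrix $\bm S=(\bm S_1,\dots,\bm S_w)$ equals $\sum_i\bm a_i\bm c_i^\top+\op(1)$. Here the $\sqrt n\,\bm a_i$ are i.i.d.\ with mean $\bm0$ and covariance $\bm\Sigma$. For known nuisance parameters this holds by definition.

Repeat the proof of Lemma~\ref{lem} with $u\in\R^d$ and norms in place of absolute values. The Hessian of $\psi_i$ at $\bm0$ is linear in $\E\,\bm c_i\bm c_i^\top-\bm I_w$, so it again vanishes. Given the data, $\sum_i\bm a_i\bm Z_i^\top$ is distributed as $(\sum_i\bm a_i\bm a_i^\top)^{1/2}\bm G$, where $\bm G$ is a standard Gaussian $d\times w$ matrix. As before $L\to0$, and $\sum_i\bm a_i\bm a_i^\top\to\bm\Sigma$ in probability by the law of large numbers. Hence $\E F(\bm S)\to\E F(\bm\Sigma^{1/2}\bm G)$ for every smooth $F$.

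Since $\bm S=\Op(1)$, we have $T_j^n=q(\bm S_j)+\op(1)$. For smooth $f$, the function $f(q(\bm S_1),\dots,q(\bm S_w))$ of $\bm S$ becomes smooth after multiplication by a compactly supported smooth cutoff. A wide enough cutoff changes the expectations arbitrarily little, again because $\bm S=\Op(1)$. So \eqref{smooth} holds with $s\bm Z$ replaced by the vector of the $q(\bm\Sigma^{1/2}\bm G_j)$, where the $\bm G_j$ are the columns of $\bm G$. Its coordinates are i.i.d., and they have no atoms, because the level sets of a nonconstant polynomial are Lebesgue null. The count of orderings in the proof of Theorem~\ref{thm:basic} now applies unchanged. \qed

\end{document}
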